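# On the SOR acceleration of the HSS and NSS iterations when the eigenvectors are random

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The classical bound for the Hermitian/skew-Hermitian splitting (HSS) iteration ignores eigenvectors and allows order $\sqrt\kappa$ steps per digit, where $\kappa$ is the condition number of the Hermitian part. We ask what its block successive-overrelaxation (SOR) acceleration achieves when the eigenvalues of the two parts are arbitrary and their eigenvectors are in Haar-random relative position. For real matrices, the maximum over the spectrum in the classical bound gives way to a mean. With an explicit iteration parameter and any fixed relaxation parameter in $(0,1)$, the convergence factor is at most $1-c\delta$ with high probability. Here $\delta$ is a mean damping of the eigenvalues of the Hermitian part, and the dimension must exceed a fixed power of $2/\delta$. For general normal/skew-Hermitian splittings (NSS), real or complex, we obtain $1-c\delta^4$ after an imaginary shift.

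If the eigenvalues of the Hermitian part form a geometric progression of ratio at most $e$, then $O(\log\kappa)$ steps per digit suffice for every spectrum of a real skew part. For the worst such spectrum, no fixed splitting and parameters improve this order in the limit of large multiplicities. Without acceleration, order $\sqrt\kappa$ can be necessary.

KEY WORDS: non-Hermitian matrix; normal matrix; splitting iteration method; successive overrelaxation; random matrix

## 1. INTRODUCTION

Consider the system of linear equations

$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n},$$

where $H$ is Hermitian positive definite and $S$ is skew-Hermitian. Let the eigenvalues $\gamma_j$ of $H$ range from $\gamma_{\min}$ to $\gamma_{\max}$, and let $\kappa=\gamma_{\max}/\gamma_{\min}$. Bai, Golub and Ng [1] proved that the HSS iteration with a suitable parameter has convergence factor at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In [2] they allowed any splitting $A=N+S_0$ with $N$ normal and $S_0$ skew-Hermitian, and proposed to accelerate the resulting NSS iteration by block SOR on a system of order $2n$. Their NSS bound is a maximum over the spectrum of $N$. Their SOR analysis presupposes the location of the block Jacobi eigenvalues, and the gain is demonstrated by an example.

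Related bounds have since been proved for the Peaceman–Rachford and Douglas–Rachford methods. They include the tight factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of Giselsson and Boyd [3], and estimates that use the norm of the second operator [4, 5]. All of these guard against the worst eigenvectors.

In this paper we ask whether the SOR scheme of [2] changes the *order* of convergence for typical eigenvectors. We take $S=US_1U^*$, with $S_1$ fixed and $U$ a Haar-distributed unitary or orthogonal matrix. The answer is governed by the mean damping

$$\delta(t)=1-\frac1n\sum_{j=1}^n\Big(\frac{t-\gamma_j}{t+\gamma_j}\Big)^2=\frac1n\sum_{j=1}^n\frac{4t\gamma_j}{(t+\gamma_j)^2}.\tag{1}$$

Write $\delta_{\min}$ and $\delta_{\max}$ for its extrema on $[\gamma_{\min},\gamma_{\max}]$.

Suppose that the spectrum of $S_1$ is symmetric about zero, as it is for real matrices, and that $n\ge(2/\delta_{\min})^C$. Then the SOR scheme attains the factor $1-c\delta_{\min}$ with high probability, whatever that spectrum is (Theorem 4.1). Theorem 4.2 is a weaker analogue for arbitrary normal $N$ and arbitrary $S_1$. Conversely, in the limit of large multiplicities, there is a spectrum of $S_1$ for which no fixed splitting and parameters beat $1-C\min\{\delta_{\max},\delta_{\min}^{1/4}\}$ (Theorem 5.1). In Section 6 the two bounds meet at $\log\kappa$ steps per digit.

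The closest earlier work that we know is on expectation consistent inference and vector approximate message passing [6, 7]. There, two step sizes of a Peaceman–Rachford type method are chosen by matching traces, for rotationally invariant problems with symmetric Hessians. Our parameter rule uses the same matching. Average-case rates of polynomial methods for normal matrices are studied in [8]. Haagerup and Larsen [9] showed that the spectral radius of a product of free centred operators is a product of root mean squares, and Lehner [10] derived spectral computations from this. To our knowledge, no bound for the HSS, NSS or SOR iterations has been drawn from these ideas. The difficulty is to treat all spectra uniformly, outliers included, when the eigenvalues of the iteration matrix may approach the unit circle.

Section 2 reduces the SOR scheme to a resolvent estimate, and Section 3 proves the random matrix inequality that we need. Sections 4 and 5 contain the upper and the lower bounds. Examples and remarks follow in Sections 6 and 7.

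## 2. THE NSS ITERATION AND ITS SOR ACCELERATION

Throughout, $\|\cdot\|$ is the Euclidean norm, $\imath$ is the imaginary unit, and $\operatorname{av}$ denotes the mean over eigenvalues counted with multiplicity. A scalar added to a matrix stands for a multiple of the identity. The positive constants $c$ and $C$ are absolute and may change from line to line. A subscript $\omega$ permits dependence on $\omega$.

*The SOR scheme* [2]: Given $\alpha>0$ and $0<\omega<2$, compute for $k=0,1,2,\ldots$

$$\begin{aligned}x^{(k+1)}&=(1-\omega)x^{(k)}+\omega(\alpha+N)^{-1}[(\alpha-S_0)y^{(k)}+b],\\ y^{(k+1)}&=(1-\omega)y^{(k)}+\omega(\alpha+S_0)^{-1}[(\alpha-N)x^{(k+1)}+b].\end{aligned}$$

For $\omega=1$ this is the NSS iteration, and for $\omega=1$, $N=H$ it is the HSS iteration. Denote the iteration matrix by $\mathscr L_\omega(\alpha)$, and measure errors in the norm

$$|||(x,y)|||^2=\|(\alpha+N)x\|^2+\|(\alpha+S_0)y\|^2 .$$

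Put

$$W=(\alpha-N)(\alpha+N)^{-1},\qquad Q=(\alpha-S_0)(\alpha+S_0)^{-1},\qquad T=QW.$$

Then $W$ is a normal contraction, $Q$ is unitary, and $T$ is similar to the NSS iteration matrix. In the variables $(\alpha+N)x$ and $(\alpha-S_0)y$, the matrix $\mathscr L_\omega(\alpha)$ becomes $\Lambda(T)$, where

$$\Lambda(\theta)=\begin{bmatrix}1-\omega&\omega\\ \omega(1-\omega)\theta&1-\omega+\omega^2\theta\end{bmatrix},\qquad \det(\lambda-\Lambda(\theta))=(\lambda+\omega-1)^2-\lambda\omega^2\theta .$$

Hence $|||\mathscr L_\omega(\alpha)^k|||=\|\Lambda(T)^k\|$.

Let $r_\omega(\theta)$ be the spectral radius of $\Lambda(\theta)$, and let $\varrho>|1-\omega|=r_\omega(0)$. By Young's theory [11, Chapter 6], $r_\omega(\theta)\le\varrho$ exactly when $\sqrt\theta$ lies in the closed centred ellipse with real and imaginary semiaxes

$$a_1=\frac{\varrho+\omega-1}{\omega\sqrt\varrho},\qquad a_2=\frac{\varrho-\omega+1}{\omega\sqrt\varrho}.$$

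In particular, $r_\omega$ is non-decreasing along rays from the origin.

*Lemma 2.1*
If $|1-\omega|<\varrho<1$ and $r_\omega(\theta_1),r_\omega(\theta_2)\le\varrho$, then

$$(1-\varrho)^2\le8|1-\theta_1|,\qquad (1-\varrho)\,|\operatorname{Im}\sqrt{\theta_2}|\le2|1-\theta_1| .$$

*Proof*
We have $1-a_1=(1-\sqrt\varrho)(1+\sqrt\varrho-\omega)/(\omega\sqrt\varrho)$. Since $\omega\le1+\varrho$, this is at least $(1-\sqrt\varrho)^2/2$. It is also at least $(1-\sqrt\varrho)a_2$. Now use $1-a_1\le|1-\sqrt{\theta_1}|\le|1-\theta_1|$ for the principal root, $a_2\ge|\operatorname{Im}\sqrt{\theta_2}|$, and $1-\sqrt\varrho\ge(1-\varrho)/2$. □

*Lemma 2.2*
Let $0<\omega<1$ and $0<\Delta\le1$. If $\sigma_{\min}(e^{\imath\phi}-T)\ge\Delta$ whenever $\phi^2\le\Delta$, then

$$|||\mathscr L_\omega(\alpha)^k|||\le C_\omega\Delta^{-1/2}(1-c_\omega\Delta)^k,\qquad k=0,1,2,\ldots$$

*Proof*
Put $\theta=(\lambda+\omega-1)^2/(\omega^2\lambda)$. By Cramer's rule for commuting blocks, $\lambda-\Lambda(T)$ is invertible whenever $\theta-T$ is, and

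$$\|(\lambda-\Lambda(T))^{-1}\|\le C_\omega\|(\theta-T)^{-1}\|\qquad\text{for }\tfrac12\le|\lambda|\le1 .$$

If $|\lambda|>1$, then $|\theta|\ge|\lambda|>1\ge\|T\|$, so $\theta-T$ is invertible.

Let $\epsilon$ be a small multiple of $\Delta$, depending on $\omega$. Let $\lambda=re^{\imath\psi}$ with $1-\epsilon\le r\le1$ and $|\psi|\le\pi$. With constants $c_1,C_1$ depending only on $\omega$,

$$|\theta|=\frac{(r+\omega-1)^2}{r\omega^2}+\frac{2(1-\omega)(1-\cos\psi)}{\omega^2}\ge1-C_1\epsilon+c_1\psi^2,\qquad|\theta-1|\le C_1(\epsilon+|\psi|).$$

If $c_1\psi^2\ge2C_1\epsilon$, then $\|(\theta-T)^{-1}\|\le(|\theta|-1)^{-1}\le2/(c_1\psi^2)$.

Otherwise, the smallness of $\epsilon/\Delta$ gives $(\arg\theta)^2\le\Delta$ and $|\theta|\ge1-\Delta/2$. Then $\|(\theta-T)^{-1}\|\le2/\Delta$, by the hypothesis if $|\theta|\le1+\Delta/2$ and by the Neumann series if not.

In both cases the resolvent is bounded by $C_\omega/(\epsilon+\psi^2)$. Cauchy's formula on $|\lambda|=1-\epsilon$ completes the proof. □

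Thus under-relaxation needs a gap only on a short arc about $\theta=1$. Eigenvalues of $T$ near the rest of the unit circle do no harm.

## 3. AN INEQUALITY FOR RANDOM EIGENVECTORS

From now on, $U$ is Haar distributed on the unitary or the orthogonal group of order $n$. In the orthogonal case, the matrices whose eigenvectors are being randomized are assumed real. If $F$ is normal with spectral projections $E_\lambda$, and $X$ maps its spectrum to $2\times2$ matrices, we write $X(F)=\sum_\lambda X(\lambda)\otimes E_\lambda$.

We use the following special case of a theorem of Chen, Garza-Vargas and van Handel [12, Theorem 1.5]. Let $O_1,O_2$ be independent Haar matrices from either group. Let $u_1,u_2$ be the left translations by the generators of the free group $\mathbb F_2$, acting on $\ell^2(\mathbb F_2)$. If $n\ge C$ and $\mathcal P$ is a polynomial of degree one in two variables and their adjoints, with matrix coefficients of order at most $n$, then

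$$\|\mathcal P(O_1,O_2)\|\le(1+n^{-1/4})\|\mathcal P(u_1,u_2)\|\quad\text{with probability at least }1-1/n.\tag{2}$$

*Theorem 3.1*
Let $F$ and $G$ be normal matrices of order $n$, and let $0<\epsilon\le1/2$. Let $X$ and $Y$ map their respective spectra to Hermitian $2\times2$ matrices, with

$$0\le X,Y\le\epsilon^{-1}I,\qquad \operatorname{av}X\le I,\qquad\operatorname{av}Y\le I .$$

If $n\ge\epsilon^{-C}$, then with probability at least $1-Cn^{-1/4}$,

$$(X(F)+\epsilon)^{-1}+(Y(UGU^*)+\epsilon)^{-1}\ge1-3\epsilon .\tag{3}$$

*Proof*
We first replace $F$ and $G$ by Haar matrices, adapting a coupling of Collins and Male [13].

Choose $X'$ with $X\le X'\le X+\epsilon/2$ and with at most $\epsilon^{-C}$ distinct values. Write $X'(F)=\sum_jX_j\otimes f_jf_j^*$, with an orthonormal basis ordered so that $j\mapsto X_j$ has at most $\epsilon^{-C}$ jumps. In the orthogonal case we also require $f_{n+1-j}=\bar f_j$, except for between $2$ and $\epsilon^{-C}$ middle indices. This is possible because non-real eigenvalues come in conjugate pairs, and two real eigenvectors with the same value of $X'$ can be combined into a conjugate pair of basis vectors.

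Let $\hat X$ be the step function on the unit circle that equals $X_j$ on the $j$th of $n$ equal arcs. Let $\chi$ be a piecewise linear cutoff, equal to $1$ within distance $\eta$ of the jumps and of $\pm1$, and to $0$ beyond distance $2\eta$. Set

$$\tilde X=(1-\chi)\hat X+2\epsilon^{-1}\chi I .$$

If $\eta$ is a sufficiently high power of $\epsilon$, then $\tilde X$ has Lipschitz constant at most $\epsilon^{-C}$ and mean at most $(1+\epsilon)I$.

A Haar matrix $O$ satisfies $\mathbb E|\operatorname{tr}O^k|^2\le k+1$ for $1\le k\le n/4$ [14]. By the Erdős–Turán inequality, its eigenangles have expected discrepancy at most $Cn^{-1/2}$. The discrepancy is therefore at most $n^{-1/4}$ with probability at least $1-Cn^{-1/4}$.

Assign the eigenvalues of $O$, in angular order, to the vectors $f_j$. In the orthogonal case, assign conjugate eigenvalues to conjugate vectors, and realize the remaining ones by a real matrix on the span of the middle vectors. These remaining eigenvalues equal $1$ or lie near $-1$. We obtain a matrix $D_1$ conjugate to $O$ within the group, and $X(F)\le\tilde X(D_1)$ on the event just described.

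Construct $\tilde Y$ and $D_2$ from $G$ in the same way, independently. For independent Haar matrices $U_1,U_2$, the matrices $O_i=U_iD_iU_i^*$ are independent and Haar distributed, and $U=U_1^*U_2$ is Haar distributed. It therefore suffices to prove (3) with $\tilde X(O_1)$ and $\tilde Y(O_2)$.

Next we prove the inequality in the free group, by the word decomposition used in [15, 16]. Let $P$ project onto the reduced words that do not begin with the first generator or its inverse. For $k\ne0$,

$$Pu_1^kP=0,\qquad (1-P)u_2^k(1-P)=0 .$$

With $f=\tilde X(u_1)+\epsilon$, it follows that $PfP\le(1+2\epsilon)P$. Hence $f^{1/2}Pf^{1/2}\le1+2\epsilon$, that is, $f^{-1}\ge P/(1+2\epsilon)$. Likewise $(\tilde Y(u_2)+\epsilon)^{-1}\ge(1-P)/(1+2\epsilon)$. The sum of the two inverses is thus at least $1-2\epsilon$.

Finally we return to finite $n$ by linearization, in the spirit of [17]. Approximate $(\tilde X+\epsilon)^{-1}$ and $(\tilde Y+\epsilon)^{-1}$ within $\epsilon/8$ by Fejér means $a$ and $b$ of degree $q\le\epsilon^{-C}$. Their Fourier coefficients $a_j,b_j$ have norm at most $1/\epsilon$. With $z_0=z_0'=z$, consider the Hermitian form

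$$\mathcal Q=z^*\big(a_0+b_0-1+\tfrac52\epsilon\big)z+2\operatorname{Re}\sum_{j=1}^qz^*(a_jz_j+b_jz_j')+16q^3\epsilon^{-3}\sigma^2,$$

where

$$\sigma^2=\sum_{j=1}^q\big(\|z_j-u_1z_{j-1}\|^2+\|z_j'-u_2z_{j-1}'\|^2\big).$$

Replacing $z_j$ by $u_1^jz$ and $z'_j$ by $u_2^jz$ changes the middle term by at most

$$4q^{3/2}\epsilon^{-1}\sigma\|z\|\le16q^3\epsilon^{-3}\sigma^2+\tfrac14\epsilon\|z\|^2 .$$

Since $a(u_1)+b(u_2)\ge1-\frac94\epsilon$, we get $\mathcal Q\ge0$.

The form $\mathcal Q$ has degree one in $u_1,u_2$ and their adjoints, coefficients of order $4q+2$, and norm at most some $R\le\epsilon^{-C}$. Applying (2) to $R-\mathcal Q$ gives $\mathcal Q(O_1,O_2)\ge-Rn^{-1/4}$. Now insert $z_j=O_1^jz$ and $z_j'=O_2^jz$. For $n\ge\epsilon^{-C}$ we obtain

$$a(O_1)+b(O_2)\ge1-\tfrac52\epsilon-(2q+1)Rn^{-1/4}\ge1-\tfrac{11}4\epsilon ,$$

and (3) follows. □

We will evaluate (3) with the elementary inequality

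$$z^*(BB^*+\epsilon)^{-1}z\le\|\xi\|^2+\epsilon^{-1}\|z-B\xi\|^2\qquad\text{for all }\xi .\tag{4}$$

## 4. DETERMINATION OF THE PARAMETERS

We begin with the HS splitting. Let $S_1$ have eigenvalues $\imath s_j$. For $t>0$ define

$$p=p(t)=\operatorname{av}\frac t{t+\gamma_j},\qquad\bar p=1-p,\qquad\alpha(t)=t\sqrt{\bar p/p},\qquad\Phi(t)=\operatorname{av}\frac{\alpha(t)^2-s_j^2}{\bar p\,\alpha(t)^2+p\,s_j^2}.$$

Let $t_*$ be a zero of $\Phi$ in $[\gamma_{\min},\gamma_{\max}]$. If there is none, let $t_*=\gamma_{\min}$ when $\Phi>0$ on this interval, and $t_*=\gamma_{\max}$ when $\Phi<0$. Set $\alpha_*=\alpha(t_*)$.

*Theorem 4.1*
Let $A=H+US_1U^*$, where $H$ is Hermitian positive definite and $S_1$ is skew-Hermitian. Assume that the spectrum of $S_1$, with multiplicities, is symmetric about zero. Let $N=H$ and $\delta=\delta(t_*)$, so that $\delta\ge\delta_{\min}$.

If $n\ge(2/\delta)^C$, then with probability at least $1-n^{-1/5}$,

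$$|||\mathscr L_\omega(\alpha_*)^k|||\le C_\omega\,\delta^{-1/2}(1-c_\omega\delta)^k\qquad\text{for all }k\ge0\text{ and }0<\omega<1 .$$

In particular, $\rho(\mathscr L_\omega(\alpha_*))\le1-c_\omega\delta$.

*Proof*
Write $t=t_*$ and $\alpha=\alpha_*$, and let $\epsilon=\delta/48$. Note that

$$p,\bar p\ge\delta/4,\qquad p\alpha/t=\bar pt/\alpha=\sqrt{p\bar p}\le1/2 .$$

We first choose $X$. Put $p_1=p(t/2)$ and $p_2=1-p(2t)$. Termwise comparison with (1) gives

$$p/2\le p_1\le p-\delta/8,\qquad\bar p/2\le p_2\le\bar p-\delta/8 .$$

Therefore

$$X(\gamma)=\operatorname{diag}\Big(\frac{t}{p_1(t+2\gamma)},\ \frac\gamma{p_2(2t+\gamma)}\Big)$$

has mean $I$ and norm at most $8/\delta$.

We next choose $Y$. With $v=(\alpha,-\imath s)^T$, let

$$Y(\imath s)=\frac{vv^*}{k_1\alpha^2+k_2s^2},\qquad(k_1,k_2)=\begin{cases}(\bar p,p)&\text{if }\Phi(t)=0,\\(1,p)&\text{if }\Phi(t)>0,\\(\bar p,1)&\text{if }\Phi(t)<0.\end{cases}$$

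By the symmetry of the spectrum, $\operatorname{av}Y$ is diagonal. For the weights $(\bar p,p)$, its entries $m_1,m_2$ satisfy $\bar pm_1+pm_2=1$ and $m_1-m_2=\Phi(t)$. If $\Phi(t)=0$, both equal one. If $\Phi(t)>0$, then $m_2<1$, and raising $k_1$ to one brings both entries to at most one. The third case is symmetric. So $\operatorname{av}Y\le I$, and also $\|Y\|\le4/\delta$.

Fix $\theta$ with $|\theta|=1$. For a unit vector $x$, put $y=Wx$, $\varepsilon=\|Qy-\theta x\|$, and

$$z=(z_1,z_2)=\tfrac12(x+y,\,x-y),\qquad z'=(z_1',z_2')=\tfrac12(Qy+y,\,Qy-y).$$

Then $z_2=Hz_1/\alpha$, and $z'=(\alpha q,-Sq)$ with $q=(\alpha+S)^{-1}y$. Moreover $\|z'\|^2=\|y\|^2\le\|z\|^2$ and $\|z\|^2\ge1/2$. Since $1-\|y\|\le\varepsilon$,

$$d:=z_1^*z_2=\tfrac14(1-\|y\|^2)\le\varepsilon/2 .$$

The map $R:z\mapsto\frac12(\theta x+y,\theta x-y)$ is given by a unitary $2\times2$ matrix, and $\|Rz-z'\|^2=\varepsilon^2/2$.

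Apply Theorem 3.1 to $X$ and $R^*YR$, and use (4) for the second term. With the stated probability, simultaneously for all $x$,

$$(1-3\epsilon)\|z\|^2\le z^*X(H)^{-1}z+k_1\|z_1'\|^2+k_2\|z_2'\|^2+\frac{\varepsilon^2}{2\epsilon}.\tag{5}$$

Because $z_1^*Hz_1=\alpha d$ and $z_2^*H^{-1}z_2=d/\alpha$,

$$z^*X(H)^{-1}z=p_1\|z_1\|^2+p_2\|z_2\|^2+2\Big(\frac{p_1\alpha}t+\frac{p_2t}\alpha\Big)d\le p\|z_1\|^2+\bar p\|z_2\|^2-\frac\delta8\|z\|^2+2d .$$

Now $\|z_1\|^2-\|z_2\|^2=y^*x$ is *real*, since $W$ is Hermitian, while $\|z_1'\|^2-\|z_2'\|^2=\operatorname{Re}\,y^*Qy$. These two differences therefore agree within

$$\tau:=1-\operatorname{Re}\theta+\varepsilon .$$

It follows that $\|z_i'\|^2\le\|z_i\|^2+\tau/2$ for $i=1,2$, and hence

$$p\|z_1\|^2+\bar p\|z_2\|^2+\bar p\|z_1'\|^2+p\|z_2'\|^2\le\|z\|^2+\tau/2 .$$

If $\Phi(t)>0$, then (5) contains the extra term $p\|z_1'\|^2$. In that case $H\ge t$, so $p\|z_1\|^2\le p\alpha d/t\le d/2$, and the extra term is at most $(d+\tau)/2$. If $\Phi(t)<0$, then $H\le t$, and the extra term $\bar p\|z_2'\|^2$ obeys the same bound. In every case (5) yields

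$$\frac\delta{32}\le\Big(\frac\delta8-3\epsilon\Big)\|z\|^2\le1-\operatorname{Re}\theta+\frac94\varepsilon+\frac{24\varepsilon^2}\delta .$$

When $1-\operatorname{Re}\theta\le\delta/64$, this forces $\varepsilon\ge\delta/200$. That is, $\sigma_{\min}(\theta-T)\ge\delta/200$.

Apply this on a net of spacing $\delta/400$ in the arc $1-\operatorname{Re}\theta\le\delta/64$. The total failure probability is at most $C\delta^{-1}n^{-1/4}\le n^{-1/5}$. The hypothesis of Lemma 2.2 then holds with $\Delta=\delta/400$. □

We remark that no eigenvectors are needed to find $\alpha_*$. With $t'=t\bar p/p$, the equation $\Phi(t)=0$ reads

$$\operatorname{tr}(t+H)^{-1}=\operatorname{tr}(t'+S)^{-1},$$

which is the trace matching of [6, 7], and then $\alpha_*=\sqrt{tt'}$.

We now turn to a general normal matrix $N$, with no symmetry assumed of either spectrum. Here we use the freedom, noted in [2], to move an imaginary multiple of the identity between the two parts.

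*Theorem 4.2*
Let $A=N+US_1U^*$, where $N$ is normal and positive definite with eigenvalues $\lambda_j$, and $S_1$ is skew-Hermitian. There exist $\alpha>0$ and $\beta\in\mathbb R$, depending only on the eigenvalues of $N$ and $S_1$, with the following properties.

(a) The origin lies in the convex hull of the numbers $w_j=(\alpha-\imath\beta-\lambda_j)/(\alpha+\imath\beta+\lambda_j)$.

(b) Let $\delta=1-\operatorname{av}|w_j|^2$ and $n\ge(2/\delta)^C$. Then with probability at least $1-n^{-1/5}$, the SOR scheme for the splitting $A=(N+\imath\beta)+(US_1U^*-\imath\beta)$ satisfies

$$|||\mathscr L_\omega(\alpha)^k|||\le C_\omega\,\delta^{-2}(1-c_\omega\delta^4)^k\qquad\text{for all }k\ge0\text{ and }0<\omega<1 .$$

*Proof*
We first choose the parameters. For a normal contraction $Z$, let $\mathcal U(Z)$ be the set of points $u=2\xi/(1+|\xi|^2)$ for which $\xi$ maximizes

$$|\det(I+\bar\xi Z)|^2/(1+|\xi|^2)^n\qquad\text{over }|\xi|\le1 .\tag{6}$$

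By Poisson's formula, the logarithm of (6) equals $n\int\log(1+\operatorname{Re}\bar u\zeta)\,d\nu(\zeta)$ for a probability measure $\nu$ on the unit circle. This is concave in $u$. Thus $\mathcal U(Z)$ is non-empty, compact and convex. It has closed graph by the continuity of (6).

For a probability vector $\tau$, put

$$\beta=-\sum_j\tau_j\operatorname{Im}\lambda_j,\qquad\alpha^2=\sum_j\tau_j|\lambda_j+\imath\beta|^2 .$$

Expanding gives $\sum_j\tau_j|\alpha+\imath\beta+\lambda_j|^2w_j=0$, so (a) holds. Form $W$ and $V=Q^*$ for the shifted splitting. The vectors

$$\big(|\alpha+\imath\beta+\lambda_j|^2\operatorname{Re}\bar uw_j\big)_{j=1}^n,\qquad u\in\mathcal U(W)+\mathcal U(V),$$

are all orthogonal to $\tau$.

The Gale–Nikaido–Debreu lemma [18] states that a bounded correspondence on the simplex, with closed graph and non-empty convex values orthogonal to the argument, contains a componentwise non-positive vector at some point. Hence there are $\tau$, $u\in\mathcal U(W)$ and $u'\in\mathcal U(V)$ such that

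$$\operatorname{Re}\,\overline{(u+u')}\,w_j\le0\qquad\text{for all }j .\tag{7}$$

We next choose $Y$. Write $v(\zeta)=(1,\zeta)^T$, and let $\zeta_j$ be the eigenvalues of $V$. As in the equivalence theorem of optimal design [19], the optimality of $u'$ gives

$$\operatorname{av}\frac{1+\operatorname{Re}\bar u''\zeta_j}{1+\operatorname{Re}\bar u'\zeta_j}\le1\qquad\text{for all }|u''|\le1 .$$

For every unit vector $e\in\mathbb C^2$, the function $|e^*v(\zeta)|^2$ on the circle has the form of the numerator. So

$$Y=\frac{v(\zeta)v(\zeta)^*}{1+\operatorname{Re}\bar u'\zeta+2\epsilon}$$

has mean at most $I$ and norm at most $1/\epsilon$.

To choose $X$, let $\xi$ be the maximizer belonging to $u$. The radial derivative of the logarithm of (6) is negative on $|\xi|=1$, because $\operatorname{Re}(z/(1+z))<1/2$ for $|z|<1$. Hence $h:=1-|\xi|>0$. The vanishing of the gradient at $\xi$ says that

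$$\operatorname{av}\psi_j=0,\qquad\psi_j=\frac{w_j-\xi}{1+\bar\xi w_j}.$$

Let $e_1,e_2$ be the unit vectors along $(1,\xi)^T$ and $(-\bar\xi,1)^T$. Put $v_j=v(w_j)$, $m_j=|e_1^*v_j|^2$ and $d_j=1-|w_j|^2$. Then $v_j=(e_1^*v_j)(e_1+\psi_je_2)$, and

$$h^2/2\le m_j\le2-d_j,\qquad m_j\le1+\operatorname{Re}\bar uw_j .$$

With $\Gamma=1-\operatorname{av}|\psi_j|^2$, we obtain

$$\operatorname{av}\frac{v_jv_j^*}{m_j}=I-\Gamma e_2e_2^*,\qquad\frac{1-|\xi|^2}{1+|\xi|^2}\,\Gamma=\operatorname{av}\frac{d_j}{m_j}\ge\frac\delta2 .$$

The second identity follows by taking the trace of the first against $\operatorname{diag}(1,-1)$. Consequently $\Gamma\ge\operatorname{av}(d_j/m_j)$ and $\Gamma\ge\delta/(4h)$. Since $\Gamma\le1$, also $h\ge\delta/4$.

The matrix $e_2e_2^*+v_jv_j^*$ has determinant $m_j$ and trace at most $3$, so it is at least $m_j/3$. Therefore

$$I-\operatorname{av}\frac{v_jv_j^*}{m_j+d_j}\ge\frac\Gamma2e_2e_2^*+\frac12\operatorname{av}\frac{d_j}{m_j}(e_2e_2^*+v_jv_j^*)\ge\frac\delta{8h}e_2e_2^*+\frac\delta6I .\tag{8}$$

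Let $g=\delta^2/256$, so that $g\le m_j/2$. Lowering each denominator $m_j+d_j$ by $g$ increases the mean by at most

$$2g\operatorname{av}\frac{v_jv_j^*}{m_j^2}\le4g\operatorname{av}\frac{e_1e_1^*+|\psi_j|^2e_2e_2^*}{m_j}\le8g\,(e_1e_1^*+h^{-2}e_2e_2^*).$$

Here we used $\operatorname{av}(1/m_j)\le\operatorname{av}(1+|\psi_j|^2)\le2$. This increase is dominated by the right side of (8). Thus

$$X=\frac{v_jv_j^*}{m_j+d_j-g}$$

has mean at most $I$ and norm at most $128/\delta^2$.

Take $\epsilon=g/16$. For a unit vector $x$, put $z=(x,Wx)$ and

$$\varepsilon=\|(I-T)x\|=\|Vx-Wx\| .$$

Then $1-\|Wx\|^2\le2\varepsilon$. Theorem 3.1 and (4) give

$$(1-3\epsilon)\|z\|^2\le\big(1+\operatorname{Re}\bar u\,x^*Wx+2\varepsilon-g\big)+\big(1+\operatorname{Re}\bar u'x^*Vx+2\epsilon\big)+\varepsilon^2/\epsilon .$$

By (7), the two real parts sum to at most $\varepsilon$. The left side is at least $2-2\varepsilon-6\epsilon$. Hence $g/2\le5\varepsilon+16\varepsilon^2/g$, which forces $\varepsilon\ge g/20$. Lemma 2.2 now applies with $\Delta=(g/40)^2$. □

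Property (a) says that $\alpha-\imath\beta$ lies in the convex hull of the spectrum of $N$ for the hyperbolic metric of the right half-plane. The minimum of $\delta$ over that hull therefore gives a bound that depends on the spectrum of $N$ alone. For Hermitian $N$ the hull is $[\gamma_{\min},\gamma_{\max}]$, and the minimum is $\delta_{\min}$.

## 5. LIMITS OF THE ACCELERATION

Let $H_0$ be a real diagonal positive definite matrix of order $n_0$. For even $\ell$, put $n=n_0\ell$ and $H=H_0\otimes I_\ell$. Let $S_t$ be a real skew-symmetric matrix with eigenvalues

$$\imath t\tan\frac{(2j-1)\pi}{2n},\qquad j=1,\ldots,n .$$

*Theorem 5.1*
Let $t\in[\gamma_{\min},\gamma_{\max}]$ and $A=H+US_tU^*$. Fix $\alpha>0$, $\omega\in(0,2)$ and a normal matrix $N_0$ with Hermitian part $H_0$, all independent of $\ell$ and $U$. Use the splitting with $N=N_0\otimes I_\ell$.

There is a number $\varrho_*$ such that, for every $k\ge1$ and $0<\varrho<\varrho_*$,

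$$\mathbb P\big(|||\mathscr L_\omega(\alpha)^k|||\ge\varrho^k\big)\to1\qquad\text{as }\ell\to\infty .$$

It satisfies $1-\varrho_*\le10\,\delta(t)^{1/4}$. If $t$ is a median of the $\gamma_j$, it also satisfies $1-\varrho_*\le C\delta_{\max}$.

*Proof*
Let $\lambda_j=\gamma_j+\imath\eta_j$ be the eigenvalues of $N_0$. Put

$$w_j=\frac{\alpha-\lambda_j}{\alpha+\lambda_j},\qquad\nu_j=\frac{\alpha-t+\imath\eta_j}{\alpha+t-\imath\eta_j},\qquad h_j=1-|\nu_j|^2=\frac{4\alpha t}{(\alpha+t)^2+\eta_j^2},$$

and

$$\Psi(\theta)=\operatorname{av}\,h_j\frac{|\theta|^2-|w_j|^2}{|\theta-\nu_jw_j|^2}.$$

For $\theta\ne0$, the function $\Psi$ is continuous with values in $[-\infty,\infty)$, and it is positive for $|\theta|\ge1$. Define

$$\mathcal Z=\{0\}\cup\{\Psi\le0\},\qquad\varrho_*=\sup_{\mathcal Z}r_\omega .$$

We first prove the probability statement. For $\varrho\le|1-\omega|$ it follows from $\det\Lambda(T)=(1-\omega)^{2n}$. Otherwise, by moving outward along a ray, we find $\theta\ne0$ with $\Psi(\theta)=0$ and $r_\omega(\theta)>\varrho$.

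Put $K=N-H$ and $V=(t-S)(t+S)^{-1}$, where $S=US_tU^*$. For any $x$, let $q=(I+V)x$ and $y=(\alpha+S_0)q$. Since $S_0=S-K$ and $Sq=t(I-V)x$,

$$(WQ-\theta)y=-B_1(I-BV)x ,$$

where

$$B_1=\theta(\alpha+t-K)-W(\alpha-t+K),\qquad B=B_1^{-1}\big[W(\alpha+t+K)-\theta(\alpha-t-K)\big].$$

The normal matrix $B$ has singular values $|w_j-\bar\nu_j\theta|/|\theta-\nu_jw_j|$. Hence $n^{-1}\operatorname{tr}B^*B=1-\Psi(\theta)=1$. Moreover $\|x\|/\|y\|$ is bounded independently of $\ell$, because $2x=q+Sq/t$ and $\|y\|^2=\alpha^2\|q\|^2+\|S_0q\|^2$.

The eigenvalues of $V$ are equally spaced on the circle. By asymptotic freeness under Haar conjugation [20], $V$ converges in $*$-moments to a Haar unitary that is free from $B$. For $Z=BV$ this gives, in probability,

$$n^{-1}\operatorname{tr}\,(Z^i)^*Z^j\to\begin{cases}(n^{-1}\operatorname{tr}B^*B)^j=1&\text{if }i=j,\\0&\text{if }i\ne j.\end{cases}$$

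Comparing Frobenius norms in $(I-Z)\sum_{j<J}Z^j=I-Z^J$, we find $\sigma_{\min}(I-Z)^2\le2/J+o(1)$ for every $J$. So $\theta$ is an approximate eigenvalue of $WQ$, and of the unitarily similar matrix $T$. Tensoring an approximate eigenvector with a dominant eigenvector of $\Lambda(\theta)$ gives $\|\Lambda(T)^k\|\ge r_\omega(\theta)^k-o(1)$, as required.

It remains to estimate $\varrho_*$, and we may assume $\varrho_*<1$. Let $\varepsilon=\inf_{\mathcal Z}|1-\theta|\le1$. Substituting $\theta=(1-\zeta)/(1+\zeta)$ with $\zeta$ real gives

$$\Psi=\operatorname{av}\frac{4t\,[\gamma_j(1+\zeta^2)-\zeta(\alpha^2+|\lambda_j|^2)/\alpha]}{(t+\gamma_j)^2\,|1-\zeta/\zeta_j|^2},\qquad\zeta_j=\frac{\alpha(t+\gamma_j)}{\alpha^2+(t-\imath\eta_j)\lambda_j}.$$

If $|\zeta_j|<1$, then $\zeta_j$ corresponds to the pole $\theta=\nu_jw_j\in\mathcal Z$. Since $|1-\theta|\le2|\zeta|$ in the unit disc, we have $\varepsilon\le2\min_j|\zeta_j|$. Put

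$$E=\operatorname{av}\frac{4t(\alpha^2+|\lambda_j|^2)}{\alpha(t+\gamma_j)^2}.$$

If $0<\zeta<1$ and $2\zeta\le\min_j|\zeta_j|$, then $\Psi\le8\delta(t)-\frac49\zeta E$. Test this at $\zeta=18\delta(t)/E$. Either $\Psi\le0$ there, or one of the two conditions on $\zeta$ fails. In each case

$$\varepsilon\le72\,\delta(t)/E .\tag{9}$$

Let $\chi=\min\{\alpha/t,\,t/\alpha\}$, so that $E\ge2\chi$. We have $|\zeta_j|\le\alpha(t+\gamma_j)/(\alpha^2+t\gamma_j)$. Taking $\gamma_j=\gamma_{\min}$ and $\gamma_j=\gamma_{\max}$ shows that $\min_j|\zeta_j|\le2\chi$. Thus

$$\varepsilon\le\min\{36\,\delta(t)/\chi,\ 4\chi\}\le12\sqrt{\delta(t)} .$$

Lemma 2.1, with $\varrho$ decreasing to $\varrho_*$, gives $1-\varrho_*\le10\,\delta(t)^{1/4}$.

Now let $t$ be a median, and put $\bar h=\operatorname{av}h_j\le1$. Keep the terms $\alpha^2+\eta_j^2$ of $E$ for $\gamma_j\le t$, and the terms $\gamma_j^2$ for $\gamma_j\ge t$. With the Cauchy–Schwarz inequality this gives

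$$E\ge\frac1{n_0}\sum_{\gamma_j\le t}\frac{\alpha^2+\eta_j^2}{\alpha t}+\frac t{2\alpha}\ge\frac1{n_0}\sum_{\gamma_j\le t}\frac1{h_j}\ge\frac1{4\bar h}.$$

By (9), $\varepsilon\le288\,\delta_{\max}\bar h$. If $\bar h\le10\,\delta_{\max}$, the first inequality of Lemma 2.1 finishes the proof.

Suppose instead that $\bar h>10\,\delta_{\max}$. Put $d_j=1-|w_j|^2$, so that $\operatorname{av}d_j\le\delta(\alpha)\le\delta_{\max}$. We average over the left half of the circle $|\theta|=1/2$.

- If $|w_j|\ge1/2$, the $j$th fraction in $\Psi$ is at most $\frac49d_j-\frac13$.
- If $|w_j|<1/2$, it is bounded by a Poisson kernel, so its average is at most $2$.

In both cases the average is at most $\frac{28}9d_j-\frac13$. Hence the average of $\Psi$ is at most $\frac{28}9\delta_{\max}-\frac13\bar h<0$. So $\mathcal Z$ contains a point with $|\operatorname{Im}\sqrt\theta|\ge1/2$, and the second inequality of Lemma 2.1 gives $1-\varrho_*\le4\varepsilon\le C\delta_{\max}$. □

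Theorem 5.1 excludes any estimate of the form proved in Theorem 4.1 that has a factor below $\varrho_*$ and a prefactor independent of $\ell$. For fixed $k$, the norm $\|\Lambda(T)^k\|$ is locally Lipschitz in $(N_0,\alpha,\omega)$, uniformly in $\ell$ and $U$. The two bounds therefore persist when these are tuned to $U$ within a fixed compact set.

## 6. EXAMPLES

*Example 6.1*
Let $\kappa\ge e^2$, $n_0\ge1+\ln\kappa$ and

$$H_0=\operatorname{diag}\big(\kappa^{(j-1)/(n_0-1)}\big)_{j=1}^{n_0},\qquad H=H_0\otimes I_\ell .$$

The terms of (1) are $\operatorname{sech}^2(\frac12\ln(t/\gamma_j))$. Counting the terms with $|\ln(t/\gamma_j)|\le1$, and comparing the whole sum with an integral, we get

$$\frac1{4\ln\kappa}\le\delta_{\min}\le\delta_{\max}\le\frac5{\ln\kappa}.$$

By Theorem 4.1, for every real $S_1$ and $n\ge(\ln\kappa)^C$, the SOR scheme with $\omega=1/2$ reduces the error by a factor $\varepsilon$ within

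$$O\big(\ln\kappa\,\ln(\varepsilon^{-1}\ln\kappa)\big)$$

steps, with high probability. By Theorem 5.1, the order $\ln\kappa$ per digit cannot be lowered.

The acceleration is essential. For $S_1=0$, the matrices $N$ and $S_0$ of any splitting commute, so every unaccelerated NSS iteration has spectral radius at least $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

For a case with dominant skew part, take $S_1=\sqrt\kappa\,H_0\otimes J$, with $J$ real, orthogonal and skew-symmetric. Then for *every* $U$ and $\alpha$, the HSS iteration satisfies

$$\|T^k\|\ge1-8k\kappa^{-1/4}.\tag{10}$$

To see this, suppose first that $\kappa^{1/4}\le\alpha\le\kappa^{5/4}$. Choose an eigenvalue $\gamma$ of $H$ with $\gamma\le\alpha\kappa^{-1/4}\le e\gamma$. The spectral subspaces $\{H\le\gamma\}$ and $\{|S|\ge\sqrt\kappa\,\gamma\}$ have dimensions summing to more than $n$, so they share a unit vector $x$. For this vector,

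$$\|(W-I)x\|\le2\kappa^{-1/4},\qquad\|(Q+I)x\|\le2e\kappa^{-1/4}.$$

For smaller $\alpha$, take a top eigenvector of $H$. For larger $\alpha$, take a bottom eigenvector of $|S|$. In each case $\|(T\pm I)x\|\le8\kappa^{-1/4}$ for one choice of sign, which implies (10).

The position of the eigenvectors matters as well. For the same $S_1$ and $U=I$, the matrix $T$ of the HS splitting has an eigenvalue within

$$4\min\{\sqrt\kappa/\alpha,\ \alpha/\kappa\}\le4\kappa^{-1/4}$$

of one. Lemma 2.1 then gives $\rho(\mathscr L_\omega(\alpha))\ge1-6\kappa^{-1/8}$ for all $\alpha$ and $\omega$.

*Example 6.2*
In the setting of Theorem 4.1, suppose that at least two thirds of the $\gamma_j$ and at least two thirds of the $|s_j|$ lie in $[1/L,L]$. We claim that

$$\delta(t_*)\ge\frac1{18L^4}.$$

The convergence rate is then bounded independently of $\kappa$ and of all the remaining eigenvalues.

Suppose that $t=t_*\le1/(4L)$. Then $t/(2L)\le p\le1/2$, and so $t'=t\bar p/p\le2L$. Also $t<\gamma_{\max}$, so $\Phi(t)\ge0$, which means

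$$p\ge\operatorname{av}\frac{s_j^2}{t'^2+s_j^2}\ge\frac{2/3}{1+L^2t'^2}.$$

This gives $L^2t'^2\ge1/3$, and then $p\ge1/(6L^2t'^2)$. Hence $t\ge pt'\ge1/(12L^3)$. The same argument applied to reciprocals gives $t_*\le12L^3$. The claim now follows from (1).

## 7. CONCLUDING REMARKS

For random eigenvectors and large dimension, the SOR scheme of Bai, Golub and Ng can replace the square root of the condition number by its logarithm, for every real skew part. It does so by under-relaxation. Random eigenvectors and a suitable parameter keep the spectrum of the HSS matrix away from the point $1$, and the relaxation damps the rest of the unit circle.

Several limits of the results should be noted.

- The upper and lower bounds have the same order when $\delta_{\min}$ and $\delta_{\max}$ are comparable. In general they determine the optimal rate only up to a power.
- When $\delta(t_*)$ is much smaller than $\kappa^{-1/2}$, the classical HSS bound is the better one.
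- The lower bound concerns norms of powers, and splittings of the form $N_0\otimes I_\ell$.
- The constants and the dimension threshold have not been optimized, and we do not claim that the exponent $4$ in Theorem 4.2 is sharp.

Finally, discretized differential operators and circulant-plus-diagonal matrices do not have Haar-distributed eigenvectors. Randomness enters the upper bounds only through inequality (3). They would therefore extend to any structured family for which that inequality could be established.
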